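# A Short Proof of the Graphon Transferability Theorem for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruiz, Chamon and Ribeiro bounded the change in the output of a graph neural network (GNN) when it is moved between two deterministic graphs sampled from one Lipschitz graphon. Their proof pairs the eigenvectors of two operators, which requires spectral perturbation theorems, eigengaps and filters that are flat near zero. We give a self-contained one-page proof that needs none of these. It uses one classical identity, the inequalities of Cauchy–Schwarz and Bessel, and an induction over layers. The resulting bound covers all non-amplifying Lipschitz filters and decays as $1/n$. We also show that one constant in the published statement is too small for wide or deep networks on small graphs, and we find its best value.

## 1 Introduction

The filters of a GNN are scalar functions applied to a graph matrix, so a network trained on one graph can be run on another. Ruiz et al. (2020) studied the error of doing so when both graphs come from evaluating a graphon $W:[0,1]^2\to[0,1]$ on a regular grid. Their main result, Theorem 2 of that paper, bounds the error by $O(n_1^{-1/2}+n_2^{-1/2})$ for graphs with $n_1$ and $n_2$ nodes. It assumes that the filters are constant on an interval $(-c,c)$. Its constant grows with the number of eigenvalues outside that interval and with the inverse of the gaps between them.

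These spectral quantities enter because the $i$th eigenfunction of the graphon is compared with the $i$th eigenfunction of the graph, and individual eigenfunctions are unstable. We avoid the pairing by expanding the input of a filter in one eigenbasis and its output in the other. In these coordinates, each entry of the difference of the two filters is at most the Lipschitz constant times the same entry of the difference of the two kernels. Bessel's inequality then sums the squared entries. This is a classical device in operator theory (see Section 2). Our observation is that it replaces the entire spectral analysis in the transferability theorem and gives a stronger conclusion.

**Theorem** (informal). A fixed GNN with Lipschitz filters is run on the $n_1$-node and $n_2$-node grid samples of a Lipschitz graphon and a Lipschitz signal. Then the two outputs differ by $O(n_1^{-1}+n_2^{-1})$, with a constant that does not depend on any spectrum.

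The published inequality needs one correction. For a network of depth $L$ and width $F$, it is valid for all admissible data if and only if $F^{L-1}\le\sqrt{\min(n_1,n_2)}$. We prove it exactly as published throughout this range, which contains all one-layer networks and, for any fixed network, all sufficiently large graphs. Outside this range we give counterexamples, and we prove the inequality with the smallest possible constant in its second term.

Section 2 compares the argument with earlier ones, and Section 3 fixes notation. Sections 4 and 5 state the approximation and transferability theorems. Section 6 tests their sharpness on two examples, and Section 7 concludes. The proofs follow the references.

## 2 Related Work

The proof of Ruiz et al. (2020) controls eigenvalues by the minimax principle and eigenfunctions by the Davis–Kahan theorem, and it splits each filter into two bands. Ruiz et al. (2023) obtain the rate $1/n$ and treat random graphs with the same ingredients. Their bound retains the eigengap, and variation of the filter inside $(-c,c)$ adds a term that does not decay with $n$. We keep the framework of the 2020 paper, its elementary sampling argument and its layer-by-layer strategy, but we quote none of its lemmas.

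Bounds without eigengaps are known under other hypotheses. Levie et al. (2021) treat Lipschitz filters acting on bandlimited signals. Maskey et al. (2023) draw on the theory of operator Lipschitz functions, and their linear bound in operator norm asks for a filter with a Lipschitz derivative. Velasco et al. (2024) give an elementary argument for polynomial filters $\sum_k h_k\lambda^k$. Their constants involve $\sum_k k|h_k|$, which the Lipschitz constant of the filter does not control. Like them, we measure a layer by its largest feature. Levin et al. (2025) develop the general view of transferability as continuity on a limit space.

Our Proposition 1 and the idea of its proof are not new. It is a case of the fact that Lipschitz functions of self-adjoint operators are Lipschitz in the Hilbert–Schmidt norm. See Birman and Solomyak (2003) and Kittaneh (1985), and Wihler (2009) for matrices. We prove the case we need in two displayed lines.

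The closest use of this fact for GNNs that we know is by Koke (2023, Section 4). He derives from it a perturbation bound for networks on two finite graphs linked by an identification map that commutes with the nonlinearity. That result involves no graphon. To reach the present theorem from it, one would have to add common refinements of the grids, a passage to the limit and a finer accounting of the layer widths. Applying the inequality directly to kernels on $[0,1]^2$ makes these steps unnecessary.

## 3 Preliminary Definitions

All functions are real valued. We write $\|\cdot\|$ for the $L_2$ norm on $[0,1]$ or on $[0,1]^2$.

### 3.1 Graph neural networks

A *filter* is a bounded function $h:[-1,1]\to\mathbb R$. If $S$ is a symmetric matrix with spectrum in $[-1,1]$, then $h(S)$ multiplies each eigenvector with eigenvalue $\lambda$ by $h(\lambda)$. Polynomials give the usual graph convolutions. Other filters must be allowed in order to cover the theorem of Ruiz et al., since a polynomial that is constant on $(-c,c)$ is constant everywhere.

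A GNN with filters $\mathcal H=\{h_\ell^{fg}\}$ and pointwise activation $\rho$ computes

$$
x_\ell^f=\rho\Big(\sum_{g=1}^{F_{\ell-1}}h_\ell^{fg}(S)\,x_{\ell-1}^g\Big),\qquad 1\le f\le F_\ell,\quad 1\le \ell\le L .
$$

As in that theorem, we take $F_0=F_L=1$ and $F_\ell=F$ for $0<\ell<L$.

### 3.2 Graphons and graphon filters

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its operator

$$
(T_WZ)(v)=\int_0^1W(u,v)Z(u)\,du
$$

on $L_2([0,1])$ is compact and self-adjoint, with norm at most one. By the spectral theorem, $L_2([0,1])$ has an orthonormal basis $(\varphi_i)$ with $T_W\varphi_i=\lambda_i\varphi_i$ and $\lambda_i\in[-1,1]$. This basis includes the eigenfunctions with eigenvalue zero. A filter acts by

$$
h(T_W)Z=\sum_i h(\lambda_i)\langle Z,\varphi_i\rangle\varphi_i. \tag{1}
$$

Thus $h(T_W)$ is self-adjoint and has norm at most $\sup|h|$. The definition (1) is the only place where spectral theory is needed.

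## 4 Graphon Neural Networks

The *graphon neural network* (WNN) of Ruiz et al. (2020) starts from $X_0^1=X$, computes

$$
X_\ell^f=\rho\Big(\sum_{g=1}^{F_{\ell-1}}h_\ell^{fg}(T_W)\,X_{\ell-1}^g\Big), \tag{2}
$$

and returns $\Phi(\mathcal H;W;X)=X_L^1$.

### 4.1 GNNs sampled from a WNN

Put $u_i=(i-1)/n$ and $I_i=[u_i,u_i+1/n)$ for $1\le i\le n$. The sampled graph and signal are $[S_n]_{ij}=W(u_i,u_j)$ and $[x_n]_i=X(u_i)$. They induce the step functions

$$
W_n(u,v)=W(u_i,u_j),\qquad X_n(u)=X(u_i)\qquad (u\in I_i,\ v\in I_j).
$$

Following Ruiz et al., the outputs to be compared are

$$
Y=\Phi(\mathcal H;W;X),\qquad Y_n=\Phi(\mathcal H;W_n;X_n).
$$

On step functions, $T_{W_n}$ acts as the matrix $S_n/n$, so $h(T_{W_n})$ acts as $h(S_n/n)$. Since $\rho$ is pointwise, $Y_n$ is the step function induced by the output of the GNN with matrix $S_n/n$ and input $x_n$.

### 4.2 Approximation error

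We work under the four assumptions of Ruiz et al. (2020).

**Assumption 1.** $|W(u,v)-W(u',v')|\le A_1(|u-u'|+|v-v'|)$.

**Assumption 2.** Every filter in $\mathcal H$ satisfies $|h(\lambda)-h(\mu)|\le A_2|\lambda-\mu|$ and $|h(\lambda)|<1$.

**Assumption 3.** $|X(u)-X(u')|\le A_3|u-u'|$.

**Assumption 4.** $|\rho(x)-\rho(y)|\le|x-y|$ and $\rho(0)=0$.

**Theorem 1** (approximation). *Under Assumptions 1–4, for every $n\ge1$,*

$$
\|Y_n-Y\|\le F^{L-1}\Big(LA_2\,\varepsilon_n\|X\|+\frac{A_3}{\sqrt3\,n}\Big),
\qquad
\varepsilon_n=\min\Big\{\sqrt{\frac{A_1}{n}},\ \sqrt{\frac76}\,\frac{A_1}{n}\Big\}. \tag{3}
$$

The first term is the cost of sampling the graphon, which is paid once in each layer. The second is the cost of sampling the input. Both can be amplified by the sums over features in (2), and this accounts for the factor $F^{L-1}$. The first entry of the minimum matches the form of the published bound, and the second gives the rate $1/n$.

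## 5 Transferability of Graph Neural Networks

Theorem 2 of Ruiz et al. (2020) assumes, in addition, that every filter is constant on $(-c,c)$. For $n_1\ne n_2$, it asserts the inequality

$$
\|Y_{n_1}-Y_{n_2}\|\le\Big[LF^{L-1}\sqrt{A_1}\Big(A_2+\frac{\pi n_c'}{\delta_c'}\Big)\|X\|+\kappa\,\frac{A_3}{\sqrt3}\Big]\big(n_1^{-1/2}+n_2^{-1/2}\big) \tag{4}
$$

with $\kappa=1$.

To define the spectral quantities, index the eigenvalues of $T_W$ as $\lambda_1\ge\lambda_2\ge\dots\ge0\ge\dots\ge\lambda_{-2}\ge\lambda_{-1}$, and likewise those of $T_{W_n}$ as $\lambda_i^n$. Let $\mathcal C_n=\{i:|\lambda_i^n|\ge c\}$. Then $n_c'=\max(|\mathcal C_{n_1}|,|\mathcal C_{n_2}|)$, and $\delta_c'$ is the least of

$$
|\lambda_i-\lambda^n_{i+\operatorname{sgn}i}|,\quad|\lambda_{i+\operatorname{sgn}i}-\lambda_i^n|,\quad|\lambda_1-\lambda^n_{-1}|,\quad|\lambda_1^n-\lambda_{-1}|
$$

over $n\in\{n_1,n_2\}$ and $i\in\mathcal C_n$. To prove (4), we need only that $\pi n_c'/\delta_c'$ is nonnegative.

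**Theorem 2** (transferability). *Let Assumptions 1–4 hold, let $n_1\neq n_2$, and put $m=\min(n_1,n_2)$.*

*(i) With no further condition on the filters,*

$$
\|Y_{n_1}-Y_{n_2}\|\le F^{L-1}\Big[LA_2(\varepsilon_{n_1}+\varepsilon_{n_2})\|X\|+\frac{A_3}{\sqrt3}\Big(\frac1{n_1}+\frac1{n_2}\Big)\Big].
$$

*(ii) Inequality (4) holds with $\kappa=F^{L-1}/\sqrt m$, even when the term $\pi n_c'/\delta_c'$ is deleted. In particular, it holds with $\kappa=1$ whenever $F^{L-1}\le\sqrt m$.*

*(iii) For every $L$, $F$ and $m$, and every $\kappa<F^{L-1}/\sqrt m$, inequality (4) fails for some data satisfying all the hypotheses of Ruiz et al.*

Parts (ii) and (iii) establish the published inequality for every triple $(L,F,m)$ for which it is true, and give the best constant $\kappa$ for every triple. Since this constant is at most $F^{L-1}$, the published rate $O(n_1^{-1/2}+n_2^{-1/2})$ holds without exception. The discrepancy in the original proof arises where the layer recursion is solved. The input error is summed over the features of each layer, but it is carried into the final formula with coefficient one.

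The theorem also bears on the trade-off between transferability and discriminability. A filter that separates nearby eigenvalues has a large $A_2$, and the bound grows accordingly. On these graphs, however, nothing is paid for the number of eigenvalues in the passing band, for their multiplicities, or for their accumulation at zero.

## 6 Explicit Examples

Both examples can be computed in closed form. In each, $\rho$ is the ReLU and all features are nonnegative, so $\rho$ acts as the identity.

### 6.1 The cost of sampling the signal

Take $W\equiv1/2$ and $X(u)=u$, and let every filter be the constant $a\in(0,1)$. Assumptions 1–4 hold with $A_1=A_2=0$ and $A_3=1$. The only nonzero eigenvalue of $T_W=T_{W_n}$ is $1/2$, so the choice $c=1/4$ gives $n_c'=1$ and $\delta_c'=1/2$. By (2), $Y_n=a^LF^{L-1}X_n$. Inequality (4) therefore reads

$$
a^LF^{L-1}\|X_{n_1}-X_{n_2}\|\le\frac{\kappa}{\sqrt3}\big(n_1^{-1/2}+n_2^{-1/2}\big). \tag{5}
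$$

For instance, let $L=2$, $F=32$, $a=0.99$, $n_1=100$ and $n_2=200$. The function $X_{200}-X_{100}$ equals $1/200$ on half of $[0,1]$ and vanishes on the rest. The left side of (5) then exceeds $0.110$, while the right side with $\kappa=1$ is less than $0.099$. Because the violation is strict, it persists if $A_1$ and $A_2$ are taken small and positive.

### 6.2 The cost of sampling the graphon

Take $W(u,v)=A_1(u+v)$ with $0<A_1\le1/2$, and take $X\equiv1$, so that $A_3=0$. Let every filter be $h(\lambda)=a+A_2\lambda$, where $a,A_2>0$ and $a+A_2<1$. Then

$$
Y-Y_n=F^{L-1}\sum_{k=1}^L\binom Lk a^{L-k}A_2^k\,\big(T_W^k1-T_{W_n}^k1\big).
$$

Every summand is nonnegative because $W\ge W_n\ge0$. Integrating the summand with $k=1$ and using $\iint(W-W_n)=A_1/n$, we get

$$
a^{L-1}\,\frac{LF^{L-1}A_1A_2}{n}\ \le\ \|Y-Y_n\|\ \le\ \sqrt{\frac76}\;\frac{LF^{L-1}A_1A_2}{n},
$$

where the upper bound is (3). Since $a$ may be arbitrarily close to one, the first term of (3) cannot be reduced by a constant factor larger than $\sqrt{7/6}<1.09$.

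## 7 Conclusions

Transferability on deterministic graphs follows from three short steps. A Lipschitz filter depends on the graphon in a Lipschitz way for the $L_2$ norm, the layers preserve this property, and grid sampling has a small $L_2$ error. No eigenvalue or eigenfunction has to be tracked from one graph to another. The argument does not directly cover graphs with random $0/1$ edges, whose induced graphons generally do not converge in $L_2$. Such graphs also lie outside the theorem of Ruiz et al. (2020).

## Proof of Theorem 1

We begin with the classical estimate for a single filter.

**Proposition 1.** *Let $W$ and $W'$ be graphons with operators $T$ and $T'$, and let $h$ be $A_2$-Lipschitz on $[-1,1]$. Then, for every $Z\in L_2([0,1])$,*

$$
\|h(T)Z-h(T')Z\|\le A_2\,\|W-W'\|\,\|Z\|.
$$

*Proof.* Let $(\varphi_i)$ and $(\psi_j)$ be orthonormal eigenbases of $T$ and $T'$, with eigenvalues $\lambda_i$ and $\mu_j$, listed in any order. Put $D=h(T)-h(T')$. Since $T'$ and $h(T')$ are self-adjoint,

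$$
|\langle D\varphi_i,\psi_j\rangle|
=\big|(h(\lambda_i)-h(\mu_j))\langle\varphi_i,\psi_j\rangle\big|
\le A_2\big|(\lambda_i-\mu_j)\langle\varphi_i,\psi_j\rangle\big|
=A_2\,|\langle(T-T')\varphi_i,\psi_j\rangle| .
$$

The last inner product is $\iint(W-W')(u,v)\,\varphi_i(u)\psi_j(v)\,du\,dv$, and the functions $\varphi_i(u)\psi_j(v)$ are orthonormal on $[0,1]^2$. Parseval's identity, the Cauchy–Schwarz inequality and Bessel's inequality give, in that order,

$$
\|DZ\|^2=\sum_j\Big(\sum_i\langle Z,\varphi_i\rangle\langle D\varphi_i,\psi_j\rangle\Big)^2
\le\|Z\|^2\sum_{i,j}\langle D\varphi_i,\psi_j\rangle^2
\le A_2^2\,\|Z\|^2\,\|W-W'\|^2. \qquad\blacksquare
$$

*Proof of Theorem 1.* Put $\eta=A_2\|W-W_n\|$. For $h\in\mathcal H$, the operators $h(T_W)$ and $h(T_{W_n})$ have norm at most one. Adding and subtracting $h(T_{W_n})Z$ and applying Proposition 1, we obtain, for any signals $Z$ and $Z'$,

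$$
\|h(T_W)Z\|\le\|Z\|,\qquad\|h(T_W)Z-h(T_{W_n})Z'\|\le\eta\|Z\|+\|Z-Z'\|. \tag{6}
$$

Let $X_\ell^f$ and $X_{n,\ell}^f$ be the features of the networks that compute $Y$ and $Y_n$. Set $P_0=1$ and $P_\ell=F_{\ell-1}P_{\ell-1}$. We claim that, for all $\ell$ and $f$,

$$
\|X_\ell^f\|\le P_\ell\|X\|,\qquad\|X_\ell^f-X_{n,\ell}^f\|\le P_\ell\big(\ell\eta\|X\|+\|X-X_n\|\big). \tag{7}
$$

This is clear for $\ell=0$. Suppose it holds for $\ell-1$. By (6), each summand in (2) has norm at most $P_{\ell-1}\|X\|$, and it differs from its sampled counterpart by at most $P_{\ell-1}(\ell\eta\|X\|+\|X-X_n\|)$. There are $F_{\ell-1}$ summands, and by Assumption 4 the map $\rho$ increases neither norms nor distances. This proves (7). Since $P_L=F^{L-1}$,

$$
\|Y-Y_n\|\le F^{L-1}\big(LA_2\|W-W_n\|\,\|X\|+\|X-X_n\|\big). \tag{8}
$$

It remains to bound the two sampling errors. For a uniformly random point $(u,v)\in[0,1]^2$, the fractional parts $s$ of $nu$ and $t$ of $nv$ are independent and uniform on $[0,1)$. Assumptions 1 and 3 give

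$$
|W(u,v)-W_n(u,v)|\le\frac{A_1(s+t)}{n},\qquad|X(u)-X_n(u)|\le\frac{A_3s}{n}.
$$

We have $\mathbb E s^2=1/3$, $\mathbb E(s+t)^2=7/6$ and $\mathbb E(s+t)=1$. Also $|W-W_n|^2\le|W-W_n|$, because both graphons take values in $[0,1]$. Hence

$$
\|X-X_n\|^2\le\frac{A_3^2}{3n^2},\qquad\|W-W_n\|^2\le\min\Big\{\frac{A_1}{n},\frac{7A_1^2}{6n^2}\Big\}=\varepsilon_n^2 .
$$

Substituting these bounds in (8) gives (3). $\blacksquare$

## Proof of Theorem 2

For (i), apply Theorem 1 to both terms on the right of $\|Y_{n_1}-Y_{n_2}\|\le\|Y_{n_1}-Y\|+\|Y-Y_{n_2}\|$.

For (ii), insert in (i) the bounds $\varepsilon_{n_j}\le\sqrt{A_1}\,n_j^{-1/2}$ and $1/n_j\le m^{-1/2}n_j^{-1/2}$, for $j=1,2$.

For (iii), use the data of Section 6.1, for which $\|X_n-X\|=1/(\sqrt3\,n)$. Suppose that (5) holds with $n_1=m$ for all $n_2>m$ and all $a\in(0,1)$. Letting $n_2\to\infty$ and then $a\to1$ gives $F^{L-1}/(\sqrt3\,m)\le\kappa/\sqrt{3m}$, that is, $\kappa\ge F^{L-1}/\sqrt m$. $\blacksquare$
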